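# QoS Routing by the Primal Simplex Method: A Near-Linear Number of Pivots Without Reading the Delay Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— The constrained shortest path (CSP) problem asks for a cheapest path whose delay meets a given bound. For networks with $n$ nodes, $m$ links and positive integer costs and delays, Xiao, Thulasiraman and Xue solved its linear programming relaxation by a primal simplex algorithm within $2n^3D^2C$ nondegenerate pivots, where $C$ and $D$ are the largest link cost and delay. We give a strongly polynomial primal simplex algorithm that makes $O(n(\log m+\log^2 n))$ pivots, degenerate ones included. Its pivot rule is oblivious: the entering variable is chosen without access to the delay bound or the flow values. On acyclic networks it makes $O(n\log m)$ pivots. Every oblivious rule needs $\Omega(n\log(m/n))$ pivots on some acyclic networks with parallel links. A rule that may read the delay bound needs only $n$ pivots from a minimum delay tree, and this is best possible. For any fixed number of additive constraints we also obtain an oblivious rule with $n(\log m)^{O(1)}$ pivots from a lexicographically feasible basis, with no claim on its running time.**

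***Index Terms*— Constrained shortest path, linear programming, simplex method, pivot rules, parametric search, QoS routing.**

## I. Introduction

A route for real-time traffic must be both inexpensive and fast. The basic Quality-of-Service (QoS) routing model therefore gives each link a cost and a delay, and seeks a cheapest source-to-destination path whose delay is at most a bound $\Delta$. This constrained shortest path (CSP) problem is NP-hard. Its linear programming (LP) relaxation supplies a lower bound and a feasible path, and is the starting point of many practical methods.

Most algorithms for the relaxation search for an optimal Lagrange multiplier. The method of Handler and Zang [2] and the LARAC algorithm [3] are of this kind. Parametric search [4] gives strongly polynomial algorithms, even for minimum cost flows with a budget [5].

Less is known on the primal side. Polynomial primal simplex rules exist for shortest paths [6], minimum cost flows [7] and 0/1 polytopes [8]. They do not cover the delay constraint, which creates fractional vertices. Simplex methods for networks with one side constraint go back at least to Glover et al. [9]. Xiao, Thulasiraman and Xue [1] developed such a method for the CSP problem, the NBS algorithm. Their Theorem 5 bounds its pivots by $2n^3D^2C$, with degenerate pivots replaced by shortest path computations. The later bounds of Holzhauser, Krumke and Thielen [10] for budget-constrained flows are also pseudo-polynomial. We know of no published polynomial pivot bound for this LP.

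In this paper we reduce the bound to $O(n(\log m+\log^2 n))$, counting every pivot. One can sometimes obtain a short pivot sequence by first solving the LP some other way, but this is somewhat circular, as Black and Steiner [11] point out. Our rule cannot do so, because it is never told $\Delta$. It learns about $\Delta$ only by seeing which variables leave the basis. Dantzig's rule, Bland's rule and the steepest edge rule share this property. Our improvement concerns the primal simplex method, and we do not claim to beat the running times of dual methods.

The main tool is a *sweep*, which pivots in the eligible links of one target path. We show that a sweep takes $O(n)$ pivots, and that the basis it ends with compares a trial multiplier with the optimal one. The trial multipliers come from Megiddo's parametric search with repeated squaring [4]. Steering pivots by a target solution also appears in [8], [12], and the case analysis in Lemma 1 parallels that of a sliced cube in [11].

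Section II defines the problem and oblivious rules. Section III describes bases and pivots, and Section IV analyzes sweeps. Section V gives the algorithm and its complexity. Section VI proves the lower bound and determines what is gained by reading $\Delta$. Section VII treats several constraints, an extension proposed in [1]. Section VIII is a summary.

## II. The CSP Problem: LP Formulation and Oblivious Rules

Let $G=(V,E)$ be a directed network with $n\ge3$ nodes and $m$ links, numbered in a fixed order. Parallel links are allowed. Link $e$ has a positive integer cost $c_e$ and a positive integer delay $d_e$. The source is $s$, the destination is $t\ne s$, and every node can reach $t$.

We use the transformation of [1], which doubles all delays and replaces $\Delta$ by $2\Delta+1$. It preserves the feasible paths and ensures that **no path has delay exactly $\Delta$**. We assume that some $s$-$t$ path is feasible. The relaxation is as follows.

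**RELAX-TCSP:** Minimize $cx$ subject to $x\ge0$, $w\ge0$ and

$$\sum_{e\text{ leaves }u}x_e-\sum_{e\text{ enters }u}x_e=\begin{cases}1,&u=s\\0,&u\ne s,t,\end{cases}\qquad\quad dx+w=\Delta .$$

We identify each link with its variable. A variable is *eligible* if its reduced cost is strictly negative. In a *pivot*, an eligible variable enters the basis and a variable attaining the minimum in the ratio test leaves. A feasible basis is *optimal* if no variable is eligible.

*Definition 1:* A pivot rule is *oblivious* if its choice of entering variable depends only on the network, the costs, the delays and the bases visited so far. Here a basis means a set of variables, without their values.

For $\lambda\ge0$ put $c_\lambda=c+\lambda d$, and let $\delta_\lambda(u)$ be the $c_\lambda$-distance from $u$ to $t$. A link $e=(u,v)$ is *tight at $\lambda$* if $\delta_\lambda(u)=c_\lambda(e)+\delta_\lambda(v)$. The tight links contain no directed cycle, since lengths are positive.

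The optimal value of the LP is the maximum of
$$L(\lambda)=\delta_\lambda(s)-\lambda\Delta,\qquad\lambda\ge0 .$$
This function is concave and piecewise linear. Its slopes have the form $d(p)-\Delta$ for paths $p$, so none is zero, and the last is negative. Hence $L$ has a unique maximizer $\lambda^*$.

## III. Basic Solutions and Pivots

### A. Regular Bases

A *tree* $T$ selects a link $T(u)$ leaving each node $u\ne t$, without forming a directed cycle. Let $c_T(u)$ and $d_T(u)$ be the cost and delay of the tree path from $u$ to $t$. For a link $e=(u,v)$, let $T^e$ be $T$ with $T(u)$ replaced by $e$, and put
$$\bar c_T(e)=c_e+c_T(v)-c_T(u),\qquad \bar d_T(e)=d_e+d_T(v)-d_T(u).$$
For the slack variable put $\bar c_T(w)=0$ and $\bar d_T(w)=1$.

*Definition 2:* A tree $T$ and an *extra variable* $a$ form a *regular basis* $(T,a)$ if either

1. $a=w$ and $d_T(s)<\Delta$, or
2. $a$ is a link, $T^a$ is a tree, and $\Delta$ lies strictly between $d_T(s)$ and $d_{T^a}(s)$.

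These are the two forms of basis used in [1]. The initial basis of [1] is $(T_0,w)$, where $T_0$ is a minimum delay tree.

In case 2 the tail of $a$ lies on the $s$-$t$ paths of both trees, and $\bar d_T(a)=d_{T^a}(s)-d_T(s)\ne0$. The basic solution is a convex combination of these two paths with positive coefficients. In both cases, every basic link whose tail carries flow has positive flow.

The *multiplier*, the potentials and the reduced costs of $(T,a)$ are
$$\gamma=-\bar c_T(a)/\bar d_T(a),\qquad y_u=c_T(u)+\gamma d_T(u),$$
$$r(e)=c_e+\gamma d_e+y_v-y_u=\bar c_T(e)+\gamma\bar d_T(e),\qquad r(w)=\gamma .$$
Basic variables have zero reduced cost. So the basic solution $x$ satisfies
$$cx+\gamma\,dx=y_s,\qquad \gamma\,dx=\gamma\Delta. \tag{1}$$

### B. The Possible Outcomes of a Pivot

As in rule P1 of [1], we always let $w$ enter when it is eligible. The next lemma also specifies the leaving variable.

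*Lemma 1:* Let $(T,a)$ be regular.

(i) If $\gamma<0$, the pivot on $w$ gives the regular basis $(T,w)$ or $(T^a,w)$.

(ii) If $\gamma\ge0$, the pivot on an eligible link $e$ can be completed to give a regular basis of the form $(T^e,a)$, $(T^a,e)$ or $(T,e)$. The second form requires $a$ to be a link. If the tail of $e$ carries no flow, the first form occurs and the flow and $\gamma$ are unchanged.

(iii) A sequence of these pivots never repeats a basis.

*Proof:* We use one general fact. If exchanging a single variable gives a feasible basis in which the entering variable is positive, then the leaving variable attains the minimum in the ratio test.

In (i), $a$ is a link, and exactly one of $T,T^a$ has delay below $\Delta$ at $s$. That tree and $w$ form a feasible basis with $w>0$.

In (ii), write $e=(u,v)$. Since $\gamma\ge0$, the potential strictly decreases along $e$ and along every basic link. These links therefore contain no directed cycle, and $u\ne t$. Any selection from them of one link leaving each node other than $t$ is a tree.

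If $a=w$, take $(T^e,w)$ when $d_{T^e}(s)<\Delta$, and $(T,e)$ otherwise. If $a$ is a link, consider the sequence
$$T^a,\quad (T^a)^e,\quad T^e,\quad T .$$
The delays at $s$ of the first and last trees lie on opposite sides of $\Delta$. So the same holds for two consecutive trees. That pair gives the regular basis $(T^a,e)$, $(T^e,a)$ or $(T,e)$, respectively. If $a$ and $e$ have the same tail, the middle trees coincide and the middle case does not arise.

If $e$ has positive flow in the new basis, the general fact applies. Otherwise the flow is unchanged, the new basis is $(T^e,a)$, and $u$ carries no flow. Conversely, if $u$ carries no flow, the other two forms are impossible and the flow is unchanged.

In this degenerate case let $U$ be the set of nodes that reach $u$ along old basic links. No node of $U$ carries flow. No old basic link enters $U$, and $T(u)$ is the only one that leaves it. The link $e$ also leaves $U$. Summing the conservation equations over $U$ gives $x_{T(u)}=-x_e$ along the pivot direction. Thus $T(u)$ is a valid leaving variable. Tree paths from nodes that carry flow are unchanged, and so is $\gamma$.

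For (iii), a nondegenerate pivot lowers $cx$. A degenerate pivot preserves $cx$, lowers the potentials on $U$ by $|r(e)|$, and preserves the other potentials. ■

We call the pivot $(T,a)\to(T,e)$ a *rotation*. In a rotation, $\bar d_T(e)$ has the sign of $\Delta-d_T(s)$.

## IV. Sweeping Toward a Path

**Algorithm 1** SWEEP($p$), for an $s$-$t$ path $p$

```
loop
   if γ < 0 then pivot on w
   else if p contains an eligible link then
      pivot on the eligible link e of p maximizing |r(e)| / |d̄_T(e)|
      {a zero denominator gives ∞; ties go to the lowest index}
   else stop
end loop
```

### A. The Number of Pivots

*Lemma 2:* Consider consecutive sweeps toward $p_1,\dots,p_q$, starting from a regular basis. Let $\phi$ count the pairs $(i,u)$ such that $p_i$ leaves $u$ by a different link than the last earlier path of the sequence through $u$. The sweeps make at most $3(n+\phi)+8q$ pivots in total. In particular, one sweep makes at most $3n+8$ pivots.

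*Proof:* Consider a rotation $(T,a)\to(T,e)$ in SWEEP($p$), with new multiplier $\gamma'$. Let $\sigma=\pm1$ be the sign of $\Delta-d_T(s)$, and put $R=\{f\in p:\sigma\bar d_T(f)>0\}$. For $f\in R$,
$$\frac{r(f)}{|\bar d_T(f)|}=\frac{\bar c_T(f)}{|\bar d_T(f)|}+\sigma\gamma. \tag{2}$$
Hence $e$ is the link of lowest index that minimizes $\bar c_T/|\bar d_T|$ over $R$. In particular, *$e$ is determined by $T$ and $p$*.

Replacing $\gamma$ by $\gamma'$ makes (2) zero for $e$. So $\sigma\gamma'>\sigma\gamma$, and no link of $R$ remains eligible. The next pivot of the sweep is therefore not a rotation. Nor can it give $(T,w)$, because that requires $\sigma=1$ and $\gamma'<0$, whereas $\sigma=1$ implies $\gamma'>\gamma\ge0$.

Thus the pivot after a rotation changes the tree. Also, a pivot on $w$ is never followed by another pivot on $w$. So at most two consecutive pivots of a sweep preserve the tree, and a sweep with $g$ tree changes has at most $3g+2$ pivots.

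A tree change inserts into $T$ either the entering link or the extra link. The inserted link belongs to the current target, with at most one exception per sweep: the extra variable with which the sweep began.

Let $F(u)$ be the link by which the latest target through $u$ leaves $u$. Count the nodes at which $F(u)$ is defined and differs from $T(u)$. This count starts at zero. Updates of $F$ raise it by at most $n+\phi$ in total, and exceptional changes by at most $q$. Every other tree change lowers it by one. There are therefore at most $n+\phi+2q$ tree changes, and the bound follows. ■

### B. What a Sweep Reveals

*Lemma 3:* Let $\mu\ge0$, and let $p$ be a $c_\mu$-shortest $s$-$t$ path. Let $\gamma$ be the multiplier after SWEEP($p$).

(a) If $\gamma>\mu$, then $d(p)>\Delta$ and $\lambda^*\ge\mu$.

(b) If $\gamma<\mu$, then $d(p)<\Delta$ and $\lambda^*\le\mu$.

(c) If $\gamma=\mu$, then $\lambda^*=\mu$ and $y_s=\delta_\mu(s)$.

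*Proof:* Let $x$ be the final flow. Since no link of $p$ is eligible, (1) gives
$$c(p)+\gamma d(p)=y_s+\sum_{e\in p}r(e)\ \ge\ cx+\gamma\,dx .$$
Since $p$ is shortest, $c(p)+\mu d(p)\le cx+\mu\,dx$. Subtracting,
$$(\gamma-\mu)\,(d(p)-dx)\ge0 .$$
If $\gamma>\mu$, then $dx=\Delta$ by (1), so $d(p)\ge\Delta$. If $\gamma<\mu$, then $d(p)\le dx\le\Delta$. No path has delay $\Delta$, so the comparison with $\Delta$ is strict in both cases. The claims about $\lambda^*$ follow from
$$L(\lambda)\le L(\mu)+(\lambda-\mu)(d(p)-\Delta).$$

If $\gamma=\mu$, the first two inequalities give $y_s=\delta_\mu(s)$. Then $cx=L(\mu)$ by (1), and weak duality gives $\mu=\lambda^*$. ■

Let $p(\mu)$ be the $s$-$t$ path that leaves each node by the link of lowest index that is tight at $\mu$. A *test at $\mu$* computes $p(\mu)$ and sweeps toward it. If it ends with $\gamma\ge\mu$, we know that $\lambda^*\ge\mu$. Otherwise we know that $\lambda^*\le\mu$. The multiplier $\gamma$ is determined by the basis, so a test is oblivious.

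## V. The Oblivious Primal Simplex (OPS) Algorithm

### A. Description

The algorithm starts from any regular basis and has three phases.

*Phase 1: locating $\lambda^*$.* Let $\ell_h(u,v;\lambda)$ be the least $c_\lambda$-length of a $u$-$v$ walk with at most $h$ links. We maintain an interval $[\alpha,\beta]$ containing $\lambda^*$, initially $[0,\infty)$. Stage $j$, for $j=0,\dots,\lceil\log_2n\rceil$, shrinks the interval until every finite function $\ell_{2^j}(u,v;\cdot)$ is affine on it.

In stage 0 these functions are lower envelopes of parallel links, with fewer than $m$ breakpoints in all. In a later stage,
$$\ell_{2h}(u,v;\lambda)=\min_{z\in V}\{\ell_h(u,z;\lambda)+\ell_h(z,v;\lambda)\}$$
is a lower envelope of at most $n$ lines on the current interval. So there are fewer than $n^3$ breakpoints in all. Each stage sorts the breakpoints lying in $(\alpha,\beta)$ and performs a binary search on them, using tests.

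After the last stage, $L$ is affine on $[\alpha,\beta]$ with nonzero slope. So $\lambda^*$ is an endpoint, and one more test at an interior point tells which.

*Phase 2: reaching an optimal flow.* Among the links tight at $\lambda^*$, compute a minimum delay tree $S^-$ and a maximum delay tree $S^+$. This is possible because those links are acyclic. List the nodes other than $t$ in any order. For $0\le i\le n-1$, let $S_i$ agree with $S^+$ on the first $i$ nodes and with $S^-$ on the others. Let $P_i$ be its $s$-$t$ path.

```
i ← 0
loop
   SWEEP(P_i)
   if γ < λ* then i ← i + 1
   else if γ > λ* then i ← i − 1
   else stop
end loop
```

*Phase 3: reaching an optimal basis.* Visit the nodes in nondecreasing order of $\delta_{\lambda^*}$. Whenever $y_u>\delta_{\lambda^*}(u)$, pivot on $S^-(u)$.

### B. Complexity Analysis

*Lemma 4:* Phases 2 and 3 make $O(n)$ pivots and end with an optimal basis.

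*Proof:* The right derivative of $L$ at $\lambda^*$ is $d(P_0)-\Delta$, so $d(P_0)<\Delta$. If $\lambda^*=0$, Lemma 3 shows that Phase 2 stops after its first sweep.

Suppose $\lambda^*>0$. The left derivative of $L$ at $\lambda^*$ then gives $d(P_{n-1})>\Delta$. Let $j$ be the first index with $d(P_j)>\Delta$. By Lemma 3, until the phase stops, $i$ climbs to $j$ and then alternates between $j-1$ and $j$. During the climb the link of $S_i$ at any one node changes at most once. So Lemma 2 applies with $q,\phi\le n$, and the climb takes $O(n)$ pivots.

Now consider the alternation. Each of its sweeps changes $\gamma$, so it contains a pivot. Let $z$ be the node at which $S_{j-1}$ and $S_j$ differ. A tree change at $u\ne z$ inserts $S_j(u)$, except for at most one change that inserts the extra link present when the alternation began. Hence there are at most $n$ tree changes away from $z$. It suffices to show that a stretch with no such change visits $O(1)$ bases.

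Let $\Lambda$ consist of $S_{j-1}(z)$, $S_j(z)$ and the links leaving $z$ that were basic when the alternation began. Then $|\Lambda|\le4$, and every basic link leaving $z$ is in $\Lambda$. So a stretch has at most four trees. In a stretch, the extra variable is one of the following.

- It is the extra variable at the start of the stretch, or it is $w$.
- It was introduced by a rotation. It is then determined by the tree and the target, as noted after (2). This gives at most eight possibilities.
- It was introduced by a pivot $(T,a)\to(T^a,e)$. Then $a$ and $T(z)$ both lie in $\Lambda$, so the pivot starts from one of six bases. By Lemma 1(iii), this gives at most six possibilities.

A stretch thus visits at most $4\cdot16$ bases, none of them twice. So Phase 2 stops after $O(n)$ pivots.

Write $\delta=\delta_{\lambda^*}$. At this point $\gamma=\lambda^*$ and $y_s=\delta(s)$, by Lemma 3(c). Every node satisfies $y_u\ge\delta(u)$. Equality holds at nodes that carry flow, since they lie on shortest paths of basic links.

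Suppose Phase 3 finds $y_u>\delta(u)$, and let $S^-(u)=(u,v)$. The node $v$ was visited earlier, so $y_v=\delta(v)$ by induction. The link therefore has reduced cost $\delta(u)-y_u<0$. Its pivot is degenerate, preserves $\gamma$, sets $y_u=\delta(u)$ and raises no potential. After at most $n-1$ pivots we have $y=\delta$, and no variable is eligible. ■

***Theorem 1:*** The OPS algorithm is oblivious. From any regular basis, in particular from $(T_0,w)$, it reaches an optimal basis of RELAX-TCSP in
$$O\big(n(\log m+\log^2n)\big)$$
pivots, degenerate pivots included. It uses $O((m+n^3)\log^2m)$ operations and is strongly polynomial.

*Proof:* All its choices use only the network, $c$, $d$ and the bases visited. Phase 1 makes $O(\log m)$ tests in stage 0 and $O(\log n)$ tests in each later stage. Lemmas 2, 3 and 4 give correctness and the pivot bound.

A pivot takes $O(n)$ operations, because only one path is priced. A test also needs one run of Dijkstra's algorithm. Computing and sorting the breakpoints takes $O(m\log m+n^3\log^2n)$ operations in total. Every multiplier and breakpoint is a ratio of two signed sums of $O(n)$ input numbers, so all numbers have polynomial length. ■

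The approximate CSP solution of [1, Lemma 8 and Theorem 6] can be read from the final basis, with the same guarantees.

### C. Acyclic Networks

On an acyclic network, the targets of the later tests conflict with each other at few nodes. Say that two paths *fork* at $u$ if both contain $u$ and leave it by different links. Counting such events is familiar from distance preservers [13].

*Lemma 5:* Let $G$ be acyclic, and let all finite functions $\ell_h(u,v;\cdot)$ be affine on $[\alpha,\beta]$. For $\mu,\mu'\in(\alpha,\beta)$, the paths $p(\mu)$ and $p(\mu')$ fork at no more than $2n/h$ nodes.

*Proof:* The two paths visit their common nodes in the same order. A fork $u$ starts subpaths $Q$ of $p(\mu)$ and $Q'$ of $p(\mu')$ that end at the next common node $v$.

Suppose both have at most $h$ links. The affine function $c_\lambda(Q)-\ell_h(u,v;\lambda)$ is nonnegative on $[\alpha,\beta]$ and vanishes at the interior point $\mu$. Hence it vanishes identically, and the same holds for $Q'$. So $Q$ and $Q'$ have equal length for every $\lambda$. Their first links are then both tight at $\mu$ and both tight at $\mu'$. This contradicts the choice of the lowest index.

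Each fork therefore starts a subpath with more than $h$ links on one of the two paths. On each path these subpaths are link-disjoint, and each path has fewer than $n$ links. ■

***Theorem 2:*** On an acyclic network, the OPS algorithm makes $O(n\log m)$ pivots.

*Proof:* Stage 0 takes $O(n\log m)$ pivots. For stage $j+1$ put $h=2^j$, and divide its $O(\log n)$ tests into runs of at most $q=\lceil\sqrt h\,\rceil$ consecutive tests. By Lemma 5, each run has
$$\phi\le\binom q2\frac{2n}{h}\le4n .$$
By Lemma 2 it takes $O(n)$ pivots. Stage $j+1$ thus takes $O(n+2^{-j/2}n\log n)$ pivots. The sum over $j$ is $O(n\log n)$. The last test and Phases 2 and 3 add $O(n)$. ■

## VI. Lower Bounds and the Value of Reading the Delay Bound

### A. A Lower Bound for Oblivious Rules

***Theorem 3:*** For all $n\ge4$ and $h\ge1$ there is an acyclic network with $n$ nodes and $m=(n-1)2^h$ links, including parallel links, that has the following property. For every oblivious rule, even a randomized one, some delay bound forces an expected number of at least
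$$\frac{n-3}{2}\,\log_2\frac{m}{n-1}$$
pivots from $(T_0,w)$ to an optimal basis. All these pivots are nondegenerate.

*Proof:* Take nodes $s=v_1,\dots,v_n=t$. For each $i<n$ and each string $\rho\in\{0,1\}^h$, add a link from $v_i$ to $v_{i+1}$ with *label* $\rho$ and
$$d_\rho=2+2\sum_{j=1}^h\rho_jn^{h-j},\qquad c_\rho=(4n^h-d_\rho)^2 .$$
Choose $\tau\in\{0,1\}^h$ uniformly at random, and set $\Delta=(n-1)d_\tau+1$. The initial basis does not depend on $\tau$. Say that an $s$-$t$ path is *$j$-matching* if all its labels agree with $\tau$ in the first $j$ bits. We need three observations.

First, every optimal basis contains the $h$-matching path. If $\tau=1^h$, that path is feasible and is the unique cheapest path. Otherwise let $\tau^+$ be the label with the next larger delay. Cost is a strictly convex decreasing function of delay. So for some $\lambda>0$, exactly the labels $\tau$ and $\tau^+$ minimize $c_\lambda$. A flow on these labels can have delay exactly $\Delta$, so by complementary slackness every optimal flow uses only these labels. One of its paths has delay at most $\Delta$, and that path uses only $\tau$.

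Second, suppose a path has $k_j$ links whose $j$th bit is 1. Its delay is $2(n-1)+2\sum_jk_jn^{h-j}$, with $0\le k_j\le n-1$. It is feasible exactly when $(k_1,\dots,k_h)$ is lexicographically at most $(n-1)\tau$. Hence, if the path is not $j$-matching, its feasibility is determined by $\tau_1,\dots,\tau_j$.

Third, every feasible basis has a link leaving each of $v_1,\dots,v_{n-1}$. It is therefore regular, and all its variables are positive. Let $A_0$ be the initial basis. For $i\ge1$, let $A_i$ be the basis before pivot $i$ together with the entering variable. The outcome of pivot $i$ is the unique other feasible basis in $A_i$. It is determined by which paths in $A_i$ are feasible.

Fix the random choices of the rule. Let $N_j$ be the first $i$ for which $A_i$ contains a $j$-matching path, so that $N_0=0$. The number of pivots is at least $N_h$. By the last two observations and induction on $i$, the set $A_{N_j}$ depends only on $\tau_1,\dots,\tau_j$.

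That set has at most $n+1$ members. On average over $\tau_{j+1}$, at most $(n+1)/2$ of them are links whose bit $j+1$ equals $\tau_{j+1}$. The set $A_{N_{j+1}}$ contains at least $n-1$ such links, and each $A_{i+1}$ has at most one member outside $A_i$. Thus
$$\mathbb E[N_{j+1}-N_j]\ge n-1-\frac{n+1}2=\frac{n-3}2 .$$
Sum over $j=0,\dots,h-1$, and average over the random choices of the rule. ■

Fix $\varepsilon>0$ and let $m\ge n^{1+\varepsilon}$. Theorems 2 and 3 show that the best oblivious rule for acyclic networks with $n$ nodes and at most $m$ links, parallel links allowed, makes $\Theta(n\log m)$ pivots in the worst case.

### B. Rules That May Read the Delay Bound

A rule that knows $\Delta$ may compute an optimal basis in advance. The exact worst case is then as follows.

***Theorem 4:*** From $(T_0,w)$, an optimal basis can be reached in at most $n$ pivots, and such a sequence can be computed in polynomial time. For every $n\ge4$, some network without parallel links requires $n$ pivots from $(T_0,w)$.

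*Proof:* List the nodes other than $t$ as $u_1,\dots,u_{n-1}$, in nondecreasing order of $\delta_{\lambda^*}$. Put $\eta_e=2^i$ if $e$ leaves $u_i$ and is not in $T_0$, and $\eta_e=0$ otherwise.

Let $(S,a)$ be an optimal regular basis for the costs $c+\epsilon\eta$, with $\epsilon>0$ so small that it is also optimal for $c$. It can be found by simulating OPS with a symbolic $\epsilon$. If $a$ is a link, interchange the two trees of this basis if necessary, so that $d_S(s)<\Delta$. The tree $S$ is a shortest path tree for $c_{\lambda^*}$, and also for $c+\epsilon\eta+\gamma'd$ with some $\gamma'\ge0$.

Put $\xi(u)=d_S(u)-d_{T_0}(u)$. Since $T_0$ minimizes delay, $\xi(u)\ge\xi(v)$ for each link $(u,v)$ of $S$. Process the nodes in nondecreasing order of $\xi$, breaking ties by the number of links to $t$ in $S$. Processing $u$ means pivoting on $e=S(u)$ if $e\ne T_0(u)$.

When $u$ is reached, the current tree $T$ agrees with $S$ on processed nodes and with $T_0$ elsewhere. The current path from $u$ follows $T_0$ to the first processed node $z$, and then follows $S$. Therefore
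$$\bar d_T(e)=\xi(u)-\xi(z)\ge0,\qquad \bar c_T(e)\le-\lambda^*\bar d_T(e)\le0 .$$

Suppose $\bar c_T(e)=0$, and let $u=u_i$. Then the current path from $u$ is $c_{\lambda^*}$-shortest, so its later nodes are closer to $t$ than $u$ is. Its first link is in $T_0$, so its $\eta$-weight is below $2^i$. Compared with the path of $S$, it has equal cost, no greater delay and smaller $\eta$-weight. This contradicts the choice of $S$. Hence $\bar c_T(e)<0$, and $e$ is eligible at $(T,w)$.

While $s$ is unprocessed, its delay is $d_{T_0}(s)+\xi(z')$ for some processed node $z'$. This is at most $d_S(s)<\Delta$. Afterwards its delay equals $d_S(s)$. So $w$ stays basic, and we reach $(S,w)$ in at most $n-1$ pivots.

If $\lambda^*=0$, this basis is optimal. Otherwise $a$ is a link with $\bar c_S(a)=-\lambda^*\bar d_S(a)<0$, and one more pivot gives $(S,a)$.

For the lower bound, take nodes $s=v_1,\dots,v_n=t$ and $\Delta=6n-9$. The *slow* links have delay 6. They are the links $(v_i,v_{i+1})$, of cost 1, and $(v_1,v_3)$, of cost 3. The *fast* links have delay 2 and cost $2n$. They are $(v_i,t)$ for $i\le n-2$, and $(v_{n-1},v_1)$. The fast links form $T_0$.

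At $\lambda=1/6$ the shortest $s$-$t$ paths are exactly the two slow paths, whose delays are $\Delta\pm3$. The unique optimal flow splits evenly between them and uses all $n$ slow links. Each of these must enter the basis. ■

## VII. Several Additive Constraints

Fix $k\ge1$. Give each link $k$ positive integer weights, and replace the delay constraint by $k$ constraints with integer bounds and slack variables. Constants in this section depend on $k$. An oblivious rule sees none of the bounds.

We use the lexicographic ratio test. That is, we add $\epsilon^i$ to the $i$th right-hand side, listing the $k$ bounds first, where $\epsilon>0$ is small and depends only on the constraint matrix. Pivots and optimal bases of the perturbed problem are pivots and optimal bases of the original one.

Below, "feasible" refers to the perturbed problem. Every feasible basis is then nondegenerate. It also contains a link leaving each node other than $t$, since those nodes have positive supply. For example, a tree whose $s$-$t$ path meets all the bounds, together with all slacks, is feasible.

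We use two known results, both for fixed dimension.

- *Nets* [14]. For every $\theta>0$, every finite weighted point set has a subset that meets each halfspace containing more than a fraction $\theta$ of the weight. The size of this subset is bounded in terms of $\theta$ and the dimension.
- *Point location* [15]. For any $M\ge2$ hyperplanes there is a decision tree of depth $O(\log M)$ that determines the position of a point relative to all of them. Each of its nodes compares the point with one hyperplane.

The first lemma replaces the sweep. It uses Clarkson's reweighting idea [16].

*Lemma 6:* Let $F$ be a set of $n-1+k$ variables that contains a link leaving each node other than $t$. From any feasible basis, an oblivious rule reaches in $O(n\log n)$ pivots a basis at which no variable of $F$ is eligible.

*Proof:* Only variables of $F$ will enter. End a *period* whenever a variable outside $F$ leaves. There are at most $n+k$ periods, and we show that each needs $O(\log n)$ pivots.

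Let $B$ be the first basis of a period. Let $Z$ consist of $B\setminus F$ and every link of $B$ that is the only link of $B\cup F$ leaving its tail. All of $Z$ stays basic until the period ends. At most $k$ nodes have two or more outgoing links in $F$. Every other node except $t$ has an outgoing link in $Z$. Hence $|B\setminus Z|\le2k$.

Eliminating the variables of $Z$ leaves at most $2k$ equations in the variables of $F\setminus Z$, with columns $\tilde a_f$ and costs $\tilde c_f$. At a basis containing $Z$, the reduced costs have the form $\tilde c_f-\pi\tilde a_f$ for some vector $\pi$. So the eligible variables of $F$ are those whose points $(\tilde a_f,\tilde c_f)$ lie in some halfspace.

Let $x^*$ be optimal among the feasible solutions supported on $B\cup F$. By Carathéodory's theorem, the equations have a solution $\hat x$ of the same cost that is nonnegative on a set $J\subseteq F\setminus Z$ with $|J|\le2k+1$, and zero outside $Z\cup J$. Its coordinates in $Z$ may be negative.

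If no variable of $J$ is eligible at a basis of the period, that basis has cost at most the cost of $\hat x$, and hence of $x^*$. By nondegeneracy, no variable of $F$ is then eligible. The rule does not need to know $J$.

Give each variable of $F\setminus Z$ weight 1. In each *round*, take a net with $\theta=1/(4k+2)$ and pivot on its variables until none is eligible. This takes $O(1)$ pivots, because the bases of the round contain $Z$ and involve only $O(1)$ other variables. Then double the weights of the eligible variables of $F$, stopping if there are none.

After $i$ doublings the total weight is at most $(n+k)\exp(i\theta)$. Each doubling affects a member of $J$, so some weight is at least $2^{i/(2k+1)}=4^{i\theta}$. Therefore $i=O(\log n)$. ■

The next count uses the doubling argument that goes back to Gusfield [17].

*Lemma 7:* There is a family $\mathcal F$ of bases with $\log|\mathcal F|=O(\log m+\log^2n)$ and the following properties. Each member has nonnegative reduced costs and a link leaving each node other than $t$. For every real vector of bounds that admits a feasible solution, some member is feasible.

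*Proof:* Perturb the link costs to $c'$ so that no nonbasic reduced cost of any basis is zero, and every negative reduced cost stays negative. Let $\mathcal F$ consist of the bases that have nonnegative reduced costs for $c'$ and a link leaving each node other than $t$. Only the size bound needs proof.

A member has nonnegative multipliers, so its potentials decrease along its links. It therefore consists of a tree $T$ and $k$ further variables. With potentials defined by $T$, the reduced costs of these $k$ variables form an invertible affine function of the multiplier vector $\lambda\in\mathbb R^k$. A small change of $\lambda$ makes them all positive. So $T$ is the unique shortest path tree for $c'+\sum_i\lambda_id^{(i)}$ on an open subset of the positive orthant, where $d^{(i)}$ is the $i$th weight.

Now follow the stages of Phase 1, keeping all cells. First cut the orthant by at most $m^2$ hyperplanes. In each of $\lceil\log_2n\rceil$ further stages, cut each cell by at most $n^4$ hyperplanes. This gives at most $(m^2+1)^k(n^4+1)^{k\lceil\log_2n\rceil}$ open cells. On each, all distances are affine, so the set of tight links is constant. Each cell thus accounts for at most one tree $T$, and each tree for at most $(m+k)^k$ members. ■

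***Theorem 5:*** For fixed $k$ there is an oblivious rule that reaches an optimal basis from any lexicographically feasible basis in
$$O\big(n\log n\,(\log m+\log^2n)^k\big)$$
pivots. No bound on the time needed to choose these pivots is claimed.

*Proof:* Let $\Delta\in\mathbb R^k$ be the unknown vector of perturbed bounds. Let $b(\Delta')$ be the right-hand side for a bound vector $\Delta'$. The rule maintains a convex set $K$ containing $\Delta$. Initially $K$ consists of all vectors that admit a feasible solution.

To *probe* $F\in\mathcal F$, apply Lemma 6, and stop if the resulting basis is optimal. Otherwise let $Y$ be its dual vector, and let $Y_F$ be that of $F$. Put
$$\psi(\Delta')=(Y-Y_F)\,b(\Delta').$$
If $F$ is feasible for $\Delta'$, then $\psi(\Delta')\le0$, because no variable of $F$ is eligible. On the other hand $\psi(\Delta)>0$, because $Yb(\Delta)$ exceeds the optimal value and $Y_Fb(\Delta)$ does not. Replace $K$ by $K\cap\{\psi>0\}$. This removes every vector for which $F$ is feasible.

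Let $H$ be the set of hyperplanes in $\mathbb R^k$ on which a basic variable of a member of $\mathcal F$ vanishes. Put $M=|H|+2$, so that $\log M=O(\log m+\log^2n)$. We claim that for each affine subspace $\Phi$ of dimension $j$, $O(\log^jM)$ probes either reach an optimal basis or make $K\cap\Phi$ empty.

For $j=0$, one probe suffices. For $j>0$, follow the point location tree for the hyperplanes that $H$ induces in $\Phi$. At each node of that tree, apply the induction hypothesis to the hyperplane of $\Phi$ being tested. Afterwards the convex set $K\cap\Phi$ misses that hyperplane. So it is either empty or lies on one side, and in the latter case we follow that branch.

At a leaf, all points of $K\cap\Phi$ have the same position relative to $H$. One member of $\mathcal F$ is therefore feasible for all of them, and probing it removes them. This proves the claim.

Apply the claim to $\Phi=\mathbb R^k$. Since $\Delta$ always remains in $K$, an optimal basis is reached. Lemma 6 bounds the pivots in each probe. ■

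## VIII. Summary

We replaced the pseudo-polynomial pivot bound of [1] by the strongly polynomial bound $O(n(\log m+\log^2n))$, using a rule that never reads the delay bound. On acyclic networks the bound is $O(n\log m)$. This is optimal among oblivious rules when parallel links are allowed and $m\ge n^{1+\varepsilon}$. Without the restriction to oblivious rules, the worst case from the initial basis of [1] is exactly $n$ pivots. The near-linear oblivious pivot bound extends to any fixed number of constraints.

Two questions remain. The optimal oblivious bound is not determined for networks with directed cycles, or for networks without parallel links. It also remains to implement the rule of Theorem 5 in polynomial time.
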